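# A Cube-Root Law for the Convergence Time of Deep Gated ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gated ReLU (GReLU) network takes its activation patterns from a frozen random ReLU network and trains only its weights. Noy et al. (2021) stated that gradient descent fits $n$ examples with such a network in logarithmically many iterations once the depth $L$ is logarithmic in $n$. We determine how much acceleration depth provides. On every separated training set, the tangent kernel has condition number $\Theta(1+n/L^3)$. At polynomial width this is also the iteration count of gradient descent, up to the usual accuracy factor, unless the loss first explodes. Logarithmic time thus calls for depth about $n^{1/3}$, and we give a counterexample to the stated guarantee at its own width. Momentum and data-dependent step sizes do not move this threshold. For gradient-span methods that amplify errors by at most $A$, at widths polynomial in $A$ and $L$, the worst-case iteration count is

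$$\tilde\Theta\left(1+\sqrt{\frac{n}{L^3\log A}}+\frac{n^{1/3}}{L}\right).$$

## 1 Introduction

Sufficiently wide neural networks can be trained to zero loss by gradient descent, but the known guarantees are slow. For deep ReLU networks on separated data, Allen-Zhu et al. (2019) proved a bound of $O(n^6L^2\log\frac1\epsilon)$ iterations. Zou and Gu (2019) reduced it to $O(n^2L^2\log\frac1\epsilon)$. In both bounds, depth is a cost.

Noy et al. (2021) proposed to make depth a benefit. In their GReLU network, different examples pass through different fixed gates, so each layer further decorrelates their gradients. They concluded that depth $\Omega(\log n)$ and width $\tilde\Omega(n^2L)$ give convergence in logarithmic time, and asked whether their bounds on width and time are tight.

This work settles the question of time in the kernel regime, where their analysis takes place. Depth does decorrelate the gradients. However, the network that produces the gates pulls its inputs together, so layer $k$ removes only about a $3/k$ fraction of the remaining correlation. The total decay is $L^{-3}$ rather than exponential.

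We prove the following.

- **Gradient descent.** At the width of Noy et al., $O((1+n/L^3)\log\frac1\epsilon)$ iterations suffice. At polynomial width there is a matching lower bound on *every* training set, for runs whose loss does not explode.
- **A counterexample.** With the learning rate and width of Noy et al., there are data on which gradient descent oscillates for longer than their bound allows.
- **Accelerated methods.** For gradient-span methods we prove a trade-off between iterations, depth and numerical stability that is tight up to logarithms. In the wide limit, the product of depth and iteration count is $\Omega(n^{1/3})$ in the worst case.

Section 2 gives the setup and Section 3 the main theorems. Section 4 describes the kernel, and Section 5 outlines the proofs. Related work and conclusions follow in Sections 6 and 7. Complete proofs are in the Appendix.

| Work | Method | Iterations | Width |
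|---|---|---|---|
| Allen-Zhu et al. | ReLU, GD | $\tilde O(n^6L^2)$ | $n^{24}L^{12}$ |
| Zou and Gu | ReLU, GD | $\tilde O(n^2L^2)$ | $n^8L^{12}$ |
| Noy et al., as stated | GReLU, GD | $\tilde O(1)$ | $n^2L$ |
| **Theorem 1(a)** | GReLU, GD, step at most inverse curvature | $\tilde\Theta(1+n/L^3)$ | $n^2L$ |
| **Theorem 2** | GReLU, span methods, polynomial $A$ | $\tilde\Theta(1+(n/L^3)^{1/2})$ | $n^{O(1)}L$ |
| **Theorem 2** | GReLU, span methods, large $A$ | $\tilde\Theta(1+(n/L^3)^{1/3})$ | wide limit |

*Table 1: Convergence time, suppressing logarithmic factors.*

## 2 Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $[v]^+$ is the positive part of $v$. Fix $\delta\in(0,1)$. Small constants $c>0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\delta$. In our theorems, $\tilde O$ hides powers of $\log n$ only. Throughout, $n$ is sufficiently large and $L\ge\log n$. *With high probability* means with probability at least $1-2/n$.

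### 2.1 Problem Setup

We use the network of Noy et al. with one output. The matrices $C\in\mathbb R^{m\times d_x}$, $B\in\mathbb R^{1\times m}$ and $\Psi_k,W_k^0\in\mathbb R^{m\times m}$, $k\in[L]$, have independent centered Gaussian entries. Their variances are $2/d_x$, $2$ and $2/m$, respectively. For training examples $(x_i,y_i)_{i\in[n]}$, set

$$z_0^i=[Cx_i]^+,\qquad z_k^i=[\Psi_kz_{k-1}^i]^+,\qquad D_k^i=\operatorname{diag}(\mathbf 1\{z_k^i>0\})\quad(0\le k\le L),$$

$$f_i(W)=BD_L^iW_L\cdots D_1^iW_1D_0^iCx_i,\qquad \ell(W)=\tfrac12\|f(W)-y\|^2 .$$

Only $W=(W_1,\dots,W_L)$ is trained, starting from $W^0$. We write $\ell_t$ for the loss after $t$ iterations.

It is convenient to rescale. Put $W=W^0+w/\sqrt{mL}$, regard $w$ as a vector, and define

$$r(w)=\sqrt{d_x/m}\,\big(f(W)-y\big),\qquad \bar y=\sqrt{d_x/m}\;y,\qquad J(w)=\partial r/\partial w .$$

With $r_t=r(w_t)$, gradient descent at learning rate $\eta$ becomes

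$$w_{t+1}=w_t-hJ(w_t)^\top r_t,\qquad h=\eta m^2L/d_x .$$

The proof of Noy et al. takes $h$ to be an absolute constant in $(0,1]$. The learning rate in their theorem is $h=1$ at $m=n^2L$.

The limiting tangent kernel is built from the arc-cosine function of Cho and Saul (2009),

$$\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$

For $\rho\in[-1,1]$, let $\cos\theta_1=\kappa(\rho)$ and $\cos\theta_{k+1}=\kappa(\cos\theta_k)$. Define

$$\varphi(\rho)=\kappa(\rho)\prod_{k=1}^L\Big(1-\frac{\theta_k}{\pi}\Big),\qquad K_{ij}=\varphi(\langle x_i,x_j\rangle).\tag{1}$$

The eigenvalues of $K$ are $\lambda_1\ge\dots\ge\lambda_n$.

### 2.2 Span Methods

A *span method* of $T$ steps has the form

$$w_t=w_0-\sum_{s<t}h_{t,s}J(w_s)^\top r_s,\qquad t\le T.$$

The scalars $h_{t,s}$ may depend arbitrarily on the data and the random matrices. This includes step-size schedules, line search, momentum and nonlinear conjugate gradients.

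Let $H=(h_{t,s})$ be the strictly lower triangular coefficient matrix, and set

$$\Gamma(\lambda)=(I+\lambda H)^{-1}H,\qquad p_t(\lambda)=1-\lambda\sum_{s<t}\Gamma_{t,s}(\lambda).$$

On a quadratic of curvature $\lambda$, an error $e$ in gradient $s$ moves iterate $t$ by $-\Gamma_{t,s}(\lambda)e$. The *residual polynomial* $p_t$ has degree at most $t$, and $p_t(0)=1$.

We call the method **$A$-stable** if $T\le A$ and $|\Gamma_{t,s}(\lambda)|\le A$ for all $s<t$ and all $\lambda\in\{0,\lambda_1,\dots,\lambda_n\}$. For gradient descent, $\Gamma_{t,s}(\lambda)=h(1-h\lambda)^{t-s-1}$. Every coefficient array is $A$-stable for some $A$.

## 3 Main Theory

A *training set* will always satisfy the following assumptions.

**Assumption 1 (separated inputs).** $\|x_i\|=1$, and $|\langle x_i,x_j\rangle|\le\delta$ for $i\ne j$.

**Assumption 2 (label scale).** $y_i^2\le m/d_x$, that is, $|\bar y_i|\le1$.

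Noy et al. state the label bound for $|y_i|$ and use it for $y_i^2$. Our examples satisfy both versions.

For a sufficiently large constant $C_0$, let

$$m_0=C_0\,n^2L\log(nL).$$

Theorem 3 below shows that every training set has $\lambda_1\asymp1+n/L^3$.

**Theorem 1 (gradient descent).**

**(a)** *Let $m\ge m_0$. For every training set, with high probability, all $0<h\le1/\lambda_1$ satisfy*

$$\ell_t\le(1-h/2)^t\ell_0\ \text{ for all }t,\qquad \ell_t\ge\ell_0/144\ \text{ for }t\le\frac1{400h}.$$

**(b)** *Let $L\le cn^{1/3}$, $R\ge1/\epsilon\ge n^4$ and $m\ge m_0R^{48}$. For every training set, with high probability, no step size $0<h\le n$ reaches $\ell_t\le\epsilon\ell_0$ within $\frac1{32}\lambda_1\log\frac1\epsilon$ iterations unless the loss has first exceeded $R\ell_0$.*

**(c)** *Fix $h\in(0,1]$. For every sufficiently large $L$ there is a training set with $n=d_x\asymp L^3/h$ such that, for each $m\ge m_0$, with high probability,*

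$$\ell_t\ge m/32\ge\ell_0/144\qquad\text{for all }t\le c\sqrt{m/m_0}.$$

Part (a) gives logarithmic time when $L\ge n^{1/3}$. Part (b) shows that this depth is also necessary, up to logarithms, for runs that do not explode.

**Remark 1.** Part (c), with $m=m_0\log^a n$ for any fixed $a>2$, contradicts Theorem 1 of Noy et al. The gap is in the use of their Lemma 4, which bounds the overlap of two activation patterns by $m/3$ when the vectors entering $\Psi_k$ have correlation at most $1/3$. In the network, those vectors are $z_{k-1}^i$ and $z_{k-1}^j$, whose correlation tends to $1$. The factor $(5/6)^L$ in their Theorem 6 is therefore unavailable. We use none of their results.

**Theorem 2 (span methods).** *Let $A\ge n^{10}$ and $m\ge m_0A^{24}$.*

**(a)** *There is a training set with $d_x=n$ on which, with high probability, every $A$-stable span method has $\ell_t\ge10^{-5}\ell_0$ for all*

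$$t\le c\max\left\{\sqrt{\frac{n}{L^3\log^3n\,\log A}},\ \frac{n^{1/3}}L\right\}.$$

**(b)** *For every training set there is an $A$-stable span method, with coefficients computed from $K$, that has*

$$\tilde O\left(1+\sqrt{\frac n{L^3\log A}}+\frac{n^{1/3}}L\right)$$

*steps. With high probability, for every $j$, running it $j$ times in succession gives loss at most $4^{-j}\ell_0$.*

**Remark 2.** The example behind the term $n^{1/3}/L$ does not depend on $A$. Hence $TL\gtrsim n^{1/3}$ for every span method whose coefficients stay bounded as $m\to\infty$. Each iteration passes through $L$ layers in sequence, so no choice of depth brings the sequential cost below order $n^{1/3}$.

## 4 Properties

Two properties of the network underlie these theorems.

### 4.1 Spectrum of the Tangent Kernel

**Theorem 3.** *Uniformly for $|\rho|\le\delta$, we have $\varphi(\rho)\asymp L^{-3}$. Moreover, $\varphi(\delta)-\varphi(0)\asymp L^{-3}$. Every training set satisfies*

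$$\tfrac34\le\lambda_n\le1,\qquad \lambda_1\asymp1+\frac n{L^3},\qquad \lambda_s\le2+O\Big(\frac{n\log^{3/2}n}{sL^3}\Big).$$

The last bound says that large eigenvalues are few, which is what permits the exponent $1/3$. Note also that $\lambda_1\le\operatorname{tr}K=n$.

### 4.2 Finite-Width Equivalence

Define the normalized forward and backward vectors

$$a_0^i=\sqrt{d_x/m}\,z_0^i,\quad a_k^i=D_k^iW_ka_{k-1}^i,\qquad b_L^i=D_L^iB^\top/\sqrt m,\quad b_{k}^i=D_{k}^iW_{k+1}^\top b_{k+1}^i .$$

Row $i$ of $J$ is $L^{-1/2}\big(b_k^i(a_{k-1}^i)^\top\big)_{k\in[L]}$. Let $\Sigma$ be the Gram matrix of the initial vectors $a_L^i$. Conditionally on all matrices except $B$,

$$r(0)\sim\mathcal N(-\bar y,2\Sigma).\tag{2}$$

Let $P$ project onto the eigenspaces of $K$ with eigenvalue at most $2$.

**Theorem 4.** *Let $m\ge m_0$ and $\omega=10^{-3}\sqrt{m_0/m}$. With probability at least $1-1/n$, there is a matrix $J_*$ with $J_*J_*^\top=K$ such that*

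$$\|J(w)-J_*\|\le\omega\big(1+\|w\|/\sqrt n\big)\qquad\text{whenever }\|w\|\le\sqrt n/\omega,$$

*and also $\|\Sigma-K\|\le\omega$, $\|r(0)\|\le3\sqrt n$ and $\|Pr(0)\|\ge\sqrt n/2$.*

The proofs of Theorems 1 and 2 take place on this event.

## 5 Main Theory Proof Sketch

A stable method follows its residual polynomial.

**Lemma 1.** *Let $A\ge n$ and $m\ge m_0A^{24}$. On the event of Theorem 4, start an $A$-stable method at a point with $\|w_0\|\le A^4$ and $\|r_0\|\le3\sqrt n$. Then, for $t\le T$,*

$$\|w_t-w_0\|\le A^3\|r_0\|,\qquad \|r_t-p_t(K)r_0\|\le\|r_0\|/A .$$

For gradient descent this creates a dilemma. A step above $2/\lambda_1$ makes the top eigendirection grow, while a smaller step barely moves the range of $P$. The counterexample sits exactly at $h\lambda_1=2$.

Adaptive methods can cancel a single large eigenvalue, so they require a richer spectrum. Planting an eigenvalue $\mu$ costs about $\mu L^3$ examples.

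**Lemma 2.** *There is $c_1>0$ with the following property. Let $\mu_s\ge1$ satisfy $\sum_s\mu_s\le c_1n/L^3$, and let $(\alpha_s)$ be a probability vector. Some training set with $d_x=n$ has orthonormal eigenvectors $Kv_s=\mu_sv_s$ such that, for $m\ge m_0$, with high probability, the event of Theorem 4 holds and $\langle v_s,r(0)\rangle^2\ge n\alpha_s/4$ for all $s$.*

It remains to find cheap spectra on which no residual polynomial is small.

**Lemma 3.** *In both parts, $p$ ranges over polynomials with $p(0)=1$.*

**(a)** *Let $\mu_s=1+s^2$ for $0\le s\le S$. There is a probability vector $\alpha$ such that $\sum_s\alpha_s|p(\mu_s)|^2\ge18^{-2}$ whenever $\deg p\le S$.*

**(b)** *Let $U\ge e^4$ and $0<\sigma\le\frac12$. There are nodes $\mu_s\in[1,U]$ with $\sum_s\mu_s\lesssim U\log U\log\frac1\sigma$, and a probability vector $\alpha$, such that*

$$\sum_s\alpha_s\max_{z\in\mathbb C:\,|z-\mu_s|=\sigma\mu_s}|p(z)|^2\ge\tfrac14\qquad\text{whenever }\deg p\le c\sqrt U/\log U .$$

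The spectrum in (a) costs about $S^3L^3$ examples, which gives the cube root. Stability forces $p_t$ to be nearly constant on a small disk around each eigenvalue, so (b) applies and gives the square root. For the upper bound, we cancel as many large eigenvalues as stability allows and apply momentum to the rest.

## 6 Related Work

**Networks with fixed gates** were analyzed in the shallow case by Fiat et al. (2019). Lakshminarayanan and Singh (2020a,b) expressed the deep tangent kernel through overlaps of active paths, and observed that independent random gates whiten it as depth grows. Formula (1) is a kernel of this type. We know of no earlier iteration lower bound for deep GReLU networks.

**Depth and conditioning.** Agarwal et al. (2021) proved exponential improvement of conditioning for suitably normalized activations. For ordinary ReLU networks, the condition number remains of order $n$ at large depth (Xiao et al., 2020). Theorem 3 places GReLU networks between these cases. The $1/k$ decay of ReLU angles is known (Hayou et al., 2019; Jakub and Nica, 2024), and Buchanan et al. (2021) estimate products like the one in (1). Our Lemma 4 restates such estimates. The power-series view of kernels follows Daniely et al. (2016). We borrow a block argument from Allen-Zhu et al. (2019) and a path-length argument from Oymak and Soltanolkotabi (2019).

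**Iteration lower bounds** through residual polynomials go back to Nemirovski and Yudin (1983). Shamir (2019) proved a bound exponential in depth for linear networks of width one. Greenbaum (1989) related perturbed Krylov methods to polynomials on tiny intervals. Musco et al. (2018) used a logarithmic potential on such intervals to obtain a degree bound with exponent $1/5$ in the condition number. Lemma 3(b) follows their approach, with weights chosen to reach the exponent $1/2$. Our upper bound combines the removal of outlying eigenvalues (Axelsson and Lindskog, 1986) with momentum over cycles of step sizes, related to Goujaud et al. (2022).

## 7 Conclusions and Future Work

The gates of a GReLU network divide the condition number by order $L^3$, until it becomes constant. Gradient descent, stable acceleration and unrestricted acceleration pay the powers $1$, $1/2$ and $1/3$ of what remains. All three reach polylogarithmic time at depth about $n^{1/3}$.

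Our lower bounds do not cover runs that amplify errors by more than a small power of the width. Such runs may change the kernel, as in the catapult phase of Lewkowycz et al. (2020), and we leave their speed open. We have not optimized the width exponents in Theorems 1(b) and 2. For small $L$, our method attains $n^{1/3}/L$ only at superpolynomial width.

# Appendix

## 8 Proofs for Section 5

### 8.1 Proof of Lemma 1

Put $u_t=w_t-w_0$ and $e_t=J(w_t)^\top r_t-J_*^\top(r_0+J_*u_t)$. Suppose $\|J-J_*\|\le\epsilon_J\le1$ on the segment from $w_0$ to $w_t$. Since $\|J_*\|=\sqrt{\lambda_1}\ge1$,

$$\|r_t-r_0-J_*u_t\|\le\epsilon_J\|u_t\|,\qquad \|e_t\|\le\epsilon_J\big(\|r_0\|+3\sqrt{\lambda_1}\|u_t\|\big).\tag{3}$$

The method reads $u_t=-\sum_{s<t}h_{t,s}(J_*^\top J_*u_s+J_*^\top r_0+e_s)$. Solving this triangular system gives

$$u_t=u_t^*-\sum_{s<t}\Gamma_{t,s}(J_*^\top J_*)e_s,\qquad u_t^*=-J_*^\top\sum_{s<t}\Gamma_{t,s}(K)r_0.\tag{4}$$

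In particular, $r_0+J_*u_t^*=p_t(K)r_0$.

The eigenvalues of $J_*^\top J_*$ lie in $\{0,\lambda_1,\dots,\lambda_n\}$. Each operator $\Gamma_{t,s}$ in (4) therefore has norm at most $A$, and $\|u_t^*\|\le A^{5/2}\|r_0\|$.

Assume inductively that $\|u_s\|\le A^3\|r_0\|$ for $s<t$. These iterates lie in the ball $\|w\|\le2A^4$. As $\omega\le A^{-12}$, Theorem 4 allows $\epsilon_J=A^{-8}$ on this ball. By (3), $\|e_s\|\le A^{-4}\|r_0\|$. By (4), $\|u_t-u_t^*\|\le A^{-2}\|r_0\|$, which closes the induction. Finally,

$$\|r_t-p_t(K)r_0\|\le(A^{-3/2}+A^{-5})\|r_0\|\le\|r_0\|/A.\qquad\square$$

### 8.2 Proof of Lemma 2

Let $\xi=\varphi(\delta)-\varphi(0)\asymp L^{-3}$ and $n_s=\lceil n\alpha_s/4+\mu_s/\xi\rceil$. For small $c_1$,

$$2\sum_sn_s\le n/2+4\sum_s\mu_s/\xi\le n.$$

Choose pairwise disjoint sets $I_s^+,I_s^-\subset[n]$, each of size $n_s$. Give distinct inputs in the same set $I_s^\pm$ inner product $\rho_s\in[0,\delta]$, and make all other pairs orthogonal. This Gram matrix is positive definite, so unit vectors in $\mathbb R^n$ realize it. Set $\bar y=\pm1$ on $I_s^\pm$, and $\bar y=0$ elsewhere.

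The vector $v_s=(\mathbf 1_{I_s^+}-\mathbf 1_{I_s^-})/\sqrt{2n_s}$ is an eigenvector of $K$ with eigenvalue

$$1-\varphi(\rho_s)+n_s\big(\varphi(\rho_s)-\varphi(0)\big).$$

This is less than $1$ at $\rho_s=0$ and at least $\mu_s$ at $\rho_s=\delta$. By continuity, we can choose $\rho_s$ to make it equal $\mu_s$.

By (2), when $\|\Sigma-K\|\le\omega$, the variable $\langle v_s,r(0)\rangle$ is conditionally Gaussian with mean $-\sqrt{2n_s}$ and variance at most $3\xi n_s$. Its square is at least $n_s$ except with probability $2e^{-cL^3}$. Since $L\ge\log n$, a union bound finishes the proof. $\square$

### 8.3 Proof of Lemma 3

**(a)** Lagrange interpolation gives

$$1=p(0)=\sum_{s=0}^Sl_s\,p(\mu_s),\qquad l_s=\prod_{j\ne s}\frac{1+j^2}{j^2-s^2}.$$

We have $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<4$. For $s\ge1$,

$$\prod_{1\le j\le S,\ j\ne s}\frac{j^2}{|j^2-s^2|}=\frac{2(S!)^2}{(S-s)!\,(S+s)!}\le2 .$$

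Hence $|l_0|\le4$, $|l_s|\le8/s^2$ and $\sum_s|l_s|\le18$. Taking $\alpha_s$ proportional to $|l_s|$ gives $\sum_s\alpha_s|p(\mu_s)|\ge1/18$. Now apply Cauchy–Schwarz.

**(b)** For a large absolute constant $C_1$, set

$$\nu=\frac12-\frac1{\log U},\qquad q=\Big\lceil C_1\log U\log\frac1\sigma\Big\rceil,\qquad \mu_s=e^{s/q}.$$

The nodes are the $\mu_s$ with $0\le s\le q\log U$, and their sum is at most $2qU$. Take $\alpha_s=\mu_s^{-\nu}/(qZ)$, where $Z$ is the normalizer. The first $q$ nodes show that $Z\ge e^{-1/2}$.

Let $\psi(u)=\log\max\{|1-u|,\sigma u\}$. We claim that, for all $x>0$,

$$\frac1q\sum_{0\le s\le q\log U}\mu_s^{-\nu}\psi(\mu_s/x)\ge-O\Big(\frac{\log U}{\sqrt U}\Big).\tag{5}$$

For $x\le1/2$ every term is nonnegative, so assume $x>1/2$. Extend the sum to all $s\in\mathbb Z$. It becomes $x^{-\nu}$ times a Riemann sum of mesh $1/q$ for $F(t)=e^{-\nu t}\psi(e^t)$. We have

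$$\int_{\mathbb R}F\ge\int_0^\infty u^{-1-\nu}\log|1-u|\,du=\frac1\nu\,\mathrm{p.v.}\!\int_0^\infty\frac{u^{-\nu}}{u-1}\,du=\frac\pi\nu\cot(\pi\nu)\ge\frac1{\log U}.$$

The total variation of $F$ is $O(\log\frac1\sigma)$. Indeed, $\nu\in[\frac14,\frac12)$ gives $|F'(t)|\lesssim|t|e^{-|t|/4}$ for $|t|\ge1$. On $[-1,1]$, the function $\psi(e^t)$ first decreases and then increases, with values in $[\log(\sigma/e),1]$.

A Riemann sum differs from the integral by at most the mesh times the total variation. For large $C_1$, the extended sum is therefore nonnegative.

Now remove the added terms. Those with $s<0$ are nonpositive, because $\mu_s/x<2$. Those with $\mu_s>U$ contribute at most

$$\frac1q\sum_{\mu_s>U}\mu_s^{-\nu}\log(2\mu_s)\lesssim U^{-\nu}\log U=\frac{e\log U}{\sqrt U}.$$

This proves (5).

Factor $p(z)=\prod_j(1-z/z_j)$. By Jensen's formula, the mean of $\log|1-z/z_j|$ on the circle $|z-\mu_s|=\sigma\mu_s$ is

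$$\log\frac{\max\{|z_j-\mu_s|,\sigma\mu_s\}}{|z_j|}\ge\psi\big(\mu_s/|z_j|\big).$$

Let $M_s$ be the maximum of $|p|$ on that circle. Summing (5) over the roots gives

$$\sum_s\alpha_s\log M_s\ge-O\Big(\frac{\deg p\cdot\log U}{\sqrt U}\Big)\ge-\log2 .$$

Concavity of the logarithm yields $\sum_s\alpha_sM_s^2\ge1/4$. $\square$

### 8.4 Proof of Theorem 1

**(a)** On the ball $\|w\|\le13\sqrt n$, Theorem 4 gives $\|J-J_*\|\le0.014$. There, $\|J\|^2\le1.03\lambda_1$ and $\|J^\top r\|\ge0.85\|r\|$ for all $r$.

Suppose $w_t$ and $w_{t+1}$ lie in this ball. Let $g_t=J(w_t)^\top r_t$, and let $\bar J$ be the average Jacobian along the step. Then $r_{t+1}=r_t-h\bar Jg_t$ and $\|\bar J^\top r_t-g_t\|\le0.033\|g_t\|$. Consequently,

$$\|r_{t+1}\|^2\le\|r_t\|^2-(1.934-1.03h\lambda_1)\,h\|g_t\|^2\le\|r_t\|^2-0.9h\|g_t\|^2.\tag{6}$$

This gives the contraction factor $1-h/2$. It also gives $\|r_t\|-\|r_{t+1}\|\ge h\|g_t\|/3$, so the path inside the ball has length at most $9\sqrt n$. The next step has length at most $4\sqrt n$. By induction, the iterates never leave the ball.

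For the lower bound, (6) and Cauchy–Schwarz give $\|w_t\|\le\sqrt{th/0.9}\,\|r_0\|$. On the ball, $\|PJ\|\le\sqrt2+0.014$. Thus $\|P(r_t-r_0)\|\le\|r_0\|/12$ when $th\le1/400$. Since $\|Pr_0\|\ge\|r_0\|/6$, we get $\|r_t\|\ge\|r_0\|/12$.

**(b)** Choose $c$ so that $\lambda_1\ge8$, and let $v$ be a top unit eigenvector of $K$. By (2), $\langle v,r_0\rangle$ is conditionally Gaussian with variance at least $1$. So $|\langle v,r_0\rangle|\ge1/n$ except with probability $1/n$.

Consider $t\le\frac1{32}\lambda_1\log\frac1\epsilon$. We apply Lemma 1 with $A=R^2$, noting that $t\le A$.

If $h\lambda_1\le2$, the run is $A$-stable and $1-2h\ge e^{-8/\lambda_1}$. Projecting by $P$ gives

$$\|r_t\|\ge\big(\epsilon^{1/4}/6-R^{-2}\big)\|r_0\|>\sqrt\epsilon\,\|r_0\|.$$

Otherwise, let $\tau=h\lambda_1-1>1$. As long as $\tau^{t-1}\le R$, the first $t$ steps are $A$-stable. Projecting onto $v$ then gives $\|r_t\|\ge\tau^t\|r_0\|/(4n^{3/2})$, that is,

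$$\ell_t\ge\frac{\tau^{2t}}{16n^3}\,\ell_0>\epsilon\ell_0.$$

This still applies at the first $t$ with $\tau^t>R$, where it gives $\ell_t>R\ell_0$.

**(c)** Let $n=1+\lfloor(2/h-1)/\varphi(0)\rfloor$. For large $L$ we have $L\ge\log n$ and, by Theorem 3, $(n-1)\varphi(\delta)\ge n\varphi(0)$. Hence some $\rho\in[0,\delta]$ satisfies $1+(n-1)\varphi(\rho)=2/h$.

Take $n$ unit vectors in $\mathbb R^n$ with all pairwise inner products equal to $\rho$, and take $\bar y=\mathbf 1$. Then $\lambda_1=2/h$, with eigenvector $v=\mathbf 1/\sqrt n$. By (2), $\langle v,r_0\rangle$ has mean $-\sqrt n$ and variance $O(n/L^3)$. With high probability, its absolute value is at least $\sqrt n/2$.

We use (3) and (4). Here $\|I-hK\|=1$ and $\|\Gamma_{t,s}(J_*^\top J_*)\|\le h$. The vector $u_t^*$ lies in the row space of $J_*$ and satisfies $\|J_*u_t^*\|\le2\|r_0\|$. Since $\lambda_n\ge3/4$, it follows that $\|u_t^*\|\le7\sqrt n$.

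If $\|w_s\|\le8\sqrt n$ for $s<t$, we may take $\epsilon_J=9\omega$. Then

$$\|e_s\|\lesssim\omega\sqrt{n/h},\qquad \|w_t-u_t^*\|\lesssim t\omega\sqrt{hn}.$$

For $1\le t\le c/\omega$, this closes the induction and gives

$$\|r_t-(I-hK)^tr_0\|=O(t\omega\sqrt n)\le\sqrt n/4.$$

Since $(I-hK)v=-v$, we conclude that $\|r_t\|\ge\sqrt n/4$. Finally, $\ell_t=\frac m{2n}\|r_t\|^2\ge m/32$, while $\ell_0\le9m/2$. $\square$

### 8.5 Proof of Theorem 2

**(a)** It suffices to prove each bound separately, when it is at least $1$, and use the training set for the larger one. In each case we plant nodes by Lemma 2 and show that

$$\sum_s\alpha_sp_t(\mu_s)^2\ge18^{-2}.\tag{7}$$

Then $\|p_t(K)r_0\|\ge\sqrt n/36\ge\|r_0\|/108$, and Lemma 1 gives $\ell_t\ge10^{-5}\ell_0$. The event used does not depend on the method.

For the bound $n^{1/3}/L$, apply Lemma 3(a) with $S=\lfloor cn^{1/3}/L\rfloor$. The nodes sum to at most $3S^3\le c_1n/L^3$, and (7) holds for $t\le S$.

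For the other bound, apply Lemma 3(b) with $\sigma=A^{-8}$ and $U=c'n/(L^3\log n\log A)$. For small $c'$, the nodes satisfy the budget of Lemma 2.

Each node is now an eigenvalue of $K$. Thus $\mu_s\le A$, and $\Gamma(\mu_s)$ has maximum absolute row sum at most $A^2$. We have the identity

$$\Gamma(z)=\big(I+(z-\mu_s)\Gamma(\mu_s)\big)^{-1}\Gamma(\mu_s).$$

On the circle $|z-\mu_s|=\sigma\mu_s\le A^{-7}$, a Neumann series shows that $\Gamma(z)-\Gamma(\mu_s)$ has absolute row sums at most $2A^{-3}$. Hence $|p_t(z)-p_t(\mu_s)|\le4A^{-2}$ there. Lemma 3(b) and the triangle inequality give (7) for $t\le c\sqrt U/\log n$.

**(b)** Set

$$q=\min\Big\{\Big\lfloor\frac{\log A}{10\log n}\Big\rfloor,\Big\lceil\frac{n^{1/3}}L\Big\rceil\Big\}.$$

By Theorem 3, at most $q$ eigenvalues exceed some $U=2+O(n\log^{3/2}n/(qL^3))$, and $2\le U\le n$.

Take the degree-$q$ Chebyshev polynomial of the interval $[1/2,U]$, normalized to equal $1$ at zero. Multiply it by $\prod_{\lambda_s>U}(1-\lambda/\lambda_s)$, and call the result $Q$. Since $\operatorname{arccosh}\frac{U+1/2}{U-1/2}\ge U^{-1/2}$, every eigenvalue of $K$ satisfies

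$$|Q(\lambda)|\le1/\cosh\chi,\qquad \chi=q/\sqrt U .$$

All roots of $Q$ are real and at least $1/2$. So $Q$ is the residual polynomial of a cycle $G$ of at most $2q$ gradient steps, each of size at most $2$.

With $\beta=e^{-2\chi}$, perform $N=\lceil\chi^{-1}\log n\rceil$ rounds of

$$w^{(j+1)}=(1+\beta)G(w^{(j)})-\beta w^{(j-1)},\qquad w^{(-1)}=w^{(0)}=w_0 .$$

This is a span method with at most $2q+2\sqrt U\log n$ steps, which is the claimed count.

The outer recursion has characteristic polynomial $x^2-(1+\beta)Q(\lambda)x+\beta$. On the spectrum of $K$, both roots have modulus $e^{-\chi}$, because $(1+\beta)|Q|\le2\sqrt\beta$. At $\lambda=0$, the roots are $1$ and $\beta$.

For roots $x_1,x_2$, the response to a unit impulse after $j$ rounds is $E_j=\sum_{i=0}^jx_1^ix_2^{j-i}$. Thus $|E_j|\le j+1$. On the spectrum, the final residual polynomial has absolute value

$$|E_N-\beta E_{N-1}|\le(2N+1)e^{-N\chi}\le(2N+1)/n\le1/4 .$$

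To check stability, follow one gradient error. It is multiplied by at most $2(2n)^{2q}$ in its own cycle, by at most $2N$ in the outer recursion, and by at most $(2n)^{2q}$ in the last partial cycle. The product is at most $n^{10q}\le A$.

By Lemma 1, one run halves the residual norm. Successive runs move the weights by at most $2A^3\|r(0)\|\le A^4$ in total, so the lemma applies to each of them. $\square$

## 9 Kernel Theorems with Proofs

### 9.1 Proof of Theorem 3

For $|\rho|\le\delta$, the value $\kappa(\rho)$ lies in a compact subinterval of $(0,1)$. Thus $\theta_1\asymp1$, and Lemma 4 below gives $\varphi(\rho)\asymp L^{-3}$. The product in (1) increases with $\rho$, so

$$\varphi(\delta)/\varphi(0)\ge\kappa(\delta)/\kappa(0)>1.$$

This proves the claim about the difference. The top eigenvalue of a positive matrix lies between its smallest and largest row sums, which gives $\lambda_1\asymp1+n/L^3$. Since $K_{ii}=1$, we also have $\lambda_n\le1$.

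Both $\kappa$ and $\kappa'(\rho)=\frac12+\frac1\pi\arcsin\rho$ have nonnegative power-series coefficients summing to $1$. Since $1-\theta_k/\pi=\kappa'(\cos\theta_k)$, the same holds for $\varphi(\rho)=\sum_j\phi_j\rho^j$. With $X$ the input Gram matrix,

$$K=\sum_j\phi_jX^{\circ j},$$

and each entrywise power $X^{\circ j}$ is positive semidefinite.

Let $j_0=\lceil\log(8n)/\log(1/\delta)\rceil$. For $j>j_0$, we have $\|X^{\circ j}-I\|\le n\delta^j\le1/8$.

At $\rho=1-1/j_0$, the bound $\kappa'\ge1/2$ on $[0,1]$ gives $\theta_1\ge j_0^{-1/2}$. By Lemma 4,

$$\Phi:=\sum_{j\le j_0}\phi_j\le4\varphi(1-1/j_0)\lesssim\frac{\log^{3/2}n}{L^3}=o(1).$$

The terms with $j>j_0$ sum to a matrix between $\frac78(1-\Phi)I$ and $\frac98I$. The remaining terms sum to a positive semidefinite matrix of trace $n\Phi$. Therefore $\lambda_n\ge3/4$ and $\lambda_s\le9/8+n\Phi/s$. $\square$

### 9.2 Proof of Theorem 4

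We use Bernstein's inequality in the following form. A sum of $N$ martingale differences with conditional sub-exponential norm at most $b$ exceeds $t$ in absolute value with probability at most $2\exp(-c\min\{t^2/(Nb^2),t/b\})$.

Put $\zeta=\sqrt{\log(nL)/m}$ and $\gamma=\sqrt L\,\zeta$. In Steps 1–4, constants are chosen so that each estimate fails with probability at most $(nL)^{-10}$. We take a union bound over examples and layers.

**Step 1: gating angles.** Bernstein's inequality gives $\langle a_0^i,a_0^j\rangle=\kappa(\langle x_i,x_j\rangle)+O(\zeta)$ for all $i,j$.

Fix $i\ne j$, and let $\hat\theta_k\in[0,\pi/2]$ be the angle between $z_{k-1}^i$ and $z_{k-1}^j$. Normalize these two vectors. The inner product and squared norms of their images in the next layer are averages of $m$ independent sub-exponential variables, with means $\kappa(\cos\hat\theta_k)$, $1$ and $1$. Hence no gating vector vanishes, and

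$$\cos\hat\theta_{k+1}=\kappa(\cos\hat\theta_k)+O(\zeta).$$

Since $\kappa$ is $1$-Lipschitz, $|\cos\hat\theta_k-\cos\theta_k|\lesssim k\zeta$. On $[0,\pi/2]$ we have $|\cos a-\cos b|\gtrsim b|a-b|$. As $\theta_k\asymp1/k$, it follows that $|\hat\theta_k-\theta_k|\lesssim k^2\zeta$. We deduce that

$$\prod_{k=1}^L(1-\hat\theta_k/\pi)=\prod_{k=1}^L(1-\theta_k/\pi)+O(\zeta).\tag{8}$$

Indeed, truncate both products at $L'=\min\{L,\lfloor\zeta^{-1/3}\rfloor\}$. Their ratio is $1+O(L'^3\zeta)$ and the second is $O(L'^{-3})$. This proves (8) when $L'=L$. Otherwise, both truncated products are $O(\zeta)$, and so are the full products. For $i=j$, all angles vanish and (8) is trivial.

**Step 2: gate overlaps.** Let $q_k=\frac2m\operatorname{tr}(D_k^iD_k^j)$, allowing $i=j$. Given the earlier gating layers, this is an average of $m$ independent $\{0,2\}$-valued variables with mean $1-\hat\theta_k/\pi\ge1/2$.

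The relative errors $q_k/(1-\hat\theta_k/\pi)-1$ are thus martingale differences, stopped if a gating vector vanishes. Each is $O(\zeta)$, their sum over any interval is $O(\gamma)$, and their squares sum to $O(\gamma^2)$. For every interval $I\subset[L]$,

$$\prod_{k\in I}q_k=(1+O(\gamma))\prod_{k\in I}(1-\hat\theta_k/\pi)\le2.\tag{9}$$

**Step 3: the kernel.** Condition on $C$ and all $\Psi_k$. Pass two fixed vectors of norm at most $2$ through the same sequence of at most $L$ independent matrices with $\mathcal N(0,2/m)$ entries. After each matrix, apply the gates of examples $i$ and $j$ respectively, moving through consecutive layers in either direction.

Indexing layers in the order visited, the inner products obey $Y_l=q_lY_{l-1}+\varepsilon_l$. While both norms are at most $4$, the noise $\varepsilon_l$ is conditionally a sum of at most $m$ independent centered variables of sub-exponential norm $O(1/m)$. By (9), the difference $Y_l-Y_0\prod_{s\le l}q_s$ is a combination of these noises with deterministic weights at most $2$.

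Stop the noise after either norm exceeds $4$, and apply Bernstein's inequality to the inner product and both squared norms. For $t\le1$, all these deviations are at most $t$ with probability at least

$$1-6L\exp(-cmt^2/L).\tag{10}$$

On this event the squared norms remain at most $9$, so stopping never occurs.

Apply (10), with $t$ a large multiple of $\gamma$, to the forward vectors. Apply it also to the backward vectors, starting from the scalar $1$ and the matrix $B^\top/\sqrt m$. Together with (8) and (9), this gives

$$\langle a_{k-1}^i,a_{k-1}^j\rangle\langle b_k^i,b_k^j\rangle=K_{ij}+O(\gamma),\qquad \Sigma_{ij}=K_{ij}+O(\gamma).$$

For large $C_0$, both $\hat K=J(0)J(0)^\top$ and $\Sigma$ are therefore within $O(n\gamma)\le\omega$ of $K$.

Set $J_*=K^{1/2}\hat K^{-1/2}J(0)$, so that $J_*J_*^\top=K$. The matrix square root is $1$-Lipschitz in spectral norm on matrices $\succeq I/4$. Hence

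$$\|J_*-J(0)\|=\|K^{1/2}-\hat K^{1/2}\|\le\omega.$$

**Step 4: movement of the Jacobian.** Let $Z^i_{k,l}=D_k^iW_k^0\cdots W_{l+1}^0D_l^i$, with $Z^i_{k,k}=D_k^i$. Split the coordinates into $O(L)$ blocks of size at most $c'm/L$. The unit sphere of each block has a $1/2$-net of size at most $5^{c'm/L}$. For small $c'$, (10) with $t=1$ shows that $Z^i_{k,l}$ has norm at most $6$ on every block. By Cauchy–Schwarz, $\|Z^i_{k,l}\|\lesssim\sqrt L$.

Write $\Delta_l=W_l-W_l^0$, so that $\sum_l\|\Delta_l\|\le\|w\|/\sqrt m$. Telescoping gives

$$a_k^i(w)-a_k^i(0)=\sum_{l\le k}Z^i_{k,l}\Delta_la_{l-1}^i(w),\qquad b_k^i(w)-b_k^i(0)=\sum_{l>k}(Z^i_{l-1,k})^\top\Delta_l^\top b_l^i(w).$$

For $\|w\|\le\sqrt n/\omega$, we have $\sqrt{L/m}\,\|w\|=o(1)$. Induction over layers shows that all these vectors stay bounded and change by $O(\sqrt{L/m}\,\|w\|)$. The same holds for each row of $J$. Thus

$$\|J(w)-J(0)\|=O\big(\sqrt{nL/m}\,\|w\|\big)\le\omega\|w\|/\sqrt n.$$

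**Step 5: the initial residual.** We have $\operatorname{tr}\Sigma\le1.1n$ and $\|\Sigma\|\lesssim n/\log^3n$. Gaussian concentration in (2) gives $\|r(0)+\bar y\|\le2\sqrt n$, except with probability $e^{-c\log^3n}$. Hence $\|r(0)\|\le3\sqrt n$.

Finally, $\operatorname{tr}K=n$ implies $\operatorname{rank}P\ge n/2$. Since $2\Sigma\succeq I$, the vector $r(0)$ is a standard Gaussian plus an independent shift. Thus $\|Pr(0)\|^2$ stochastically dominates a chi-square variable with $\operatorname{rank}P$ degrees of freedom. It is at least $n/4$ except with probability $e^{-cn}$. $\square$

## 10 Auxiliary Lemma

**Lemma 4.** *Let $\theta_1\in(0,\pi/2]$ and $\cos\theta_{k+1}=\kappa(\cos\theta_k)$. With absolute constants,*

$$\theta_{k+1}\asymp\frac{\theta_1}{1+k\theta_1},\qquad \prod_{l=1}^k\Big(1-\frac{\theta_l}\pi\Big)\asymp(1+k\theta_1)^{-3}.$$

*Proof.* We have $\cos\theta_{k+1}-\cos\theta_k=(\sin\theta_k-\theta_k\cos\theta_k)/\pi>0$, and $\kappa(\rho)<1$ for $\rho<1$. Hence $0<\theta_{k+1}<\theta_k$. Expansion at zero gives

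$$\theta_{k+1}=\theta_k-\frac{\theta_k^2}{3\pi}+O(\theta_k^3).$$

By this expansion near zero, and by continuity on the rest of $(0,\pi/2]$,

$$\frac1{\theta_{k+1}}-\frac1{\theta_k}\asymp1,\qquad 1-\frac{\theta_k}\pi=\Big(\frac{\theta_{k+1}}{\theta_k}\Big)^3e^{O(\theta_k^2)} .$$

Summing the first relation proves the first claim and shows that $\sum_k\theta_k^2=O(1)$. Multiplying the second relation over the layers shows that the product is of order $(\theta_{k+1}/\theta_1)^3$. $\square$
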